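# A Short Proof That Routing Is Suboptimal on a Three-Node Wiretap Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a message $M$, protected by a random key $K$, through one intermediate node over two layers of parallel channels. Cheng and Tan showed that routing need not minimize $H(K)/H(M)$, even with three channels per layer, and that the minimum can depend on whether the destination must also recover $K$. They solved four wiretap patterns, using a separate code for each and obtaining the bounds by computer. We prove all four results, with their exact values, from one code and two applications of the chain rule. We do not reproduce their computer census of all patterns.

Two supplements follow. First, routing is optimal whenever there are at most three wiretap sets or at most two channels in the first layer. Second, for one pattern they left unsolved, with $K$ to be recovered, the best ratio of a linear code is $5/2$. This exceeds the Shannon bound $7/3$ that they computed.

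## I. Introduction

### A. Secrecy over Two Hops

A source S is joined to an intermediate node R by $n_1$ noiseless channels, and R is joined to a destination D by $n_2$ more. Each of several wiretappers reads a fixed set of channels, and none of them may learn anything about the message. Only S has randomness. How much does it need, and can it use less if R combines symbols instead of forwarding them?

### B. Related Results

*1) Wiretap networks.* The model comes from Cai and Yeung [2]. Cheng and Yeung [3] proved a cut-set bound on the key size for arbitrary wiretap sets and showed that it is tight for a single hop. Cheng and Tan [1] studied two hops and found that routing can be suboptimal. Their Examples 1–4 give the only earlier proof of this result that we know. Hayashi and Cai [4] studied nonlinear codes for $n_1=n_2=2$ under a weaker notion of secrecy.

*2) Entropy arguments.* Our Lemma 1 is the familiar conditional form of Shannon's perfect secrecy argument [5]. Applying it to successive terms of a chain rule is the independent-sequence method from secret sharing [6]. The weights used to prove Theorem 1 come from the standard proof of Shearer-type inequalities [7].

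*3) Rectangles.* We represent wiretappers by combinatorial rectangles. The pinwheel arrangement that appears below is well known in communication complexity [8].

### C. The Question

In [1], each lower bound is the output of an inequality prover run on seven or eight random variables. Each routing bound comes from a further linear program, and each of the four codes is verified separately. We ask for one short argument that gives all these values and can be checked by hand.

### D. Main Contribution and Techniques

Arrange the S–D paths in an $n_1\times n_2$ grid, and record the paths that each wiretapper *misses*. In this picture the four examples are variants of one arrangement of disjoint rectangles. The routing bound is found by counting the rectangles, and the coding lower bounds by charging one chain-rule term to each of several wiretappers. A single code serves all four examples. This proves Theorem 2, the main result of [1], without a computer.

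Theorems 3 and 4 are supplements and are not used in that proof. Theorem 3 proves and extends some experimental findings of [1], and settles the case $n_1=2$, $n_2\ge4$ left open there. Theorem 4 solves Example 5 of [1] for linear codes. We neither use nor rederive the census in [1], that is, the numbers of patterns with a gap and the absence of gaps above twelve wiretap sets.

### E. Paper Organization

Section II gives the model and the basic bounds. Section III proves the main theorem. Sections IV and V contain the supplements, and Section VI concludes.

## II. Problem Formulation

We use the $(n_1,n_2)$ network of [1]. All alphabets are finite, and there are no capacity constraints.

1. The message $M$ and key $K$ are independent and uniform, with $H(M)>0$.
2. The first layer carries $X=(X_1,\dots,X_{n_1})$, a function of $(M,K)$. The second carries $Y=(Y_1,\dots,Y_{n_2})$, a function of $X$.
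3. In *Class I*, $Y$ must determine $M$. In *Class II*, it must determine $(M,K)$.
4. A *wiretap pattern* $\mathcal A$ is a nonempty family of channel sets. The symbols $W_A$ on each $A\in\mathcal A$ must satisfy $I(M;W_A)=0$. No $A$ contains a whole layer, since otherwise no secure code exists.
5. The infimum of $H(K)/H(M)$ over all codes is $\tau_{\rm I}$ or $\tau_{\rm II}$, according to the class. The *Shannon bounds* $\sigma_{\rm I}$ and $\sigma_{\rm II}$ are the best lower bounds that follow from the constraints by Shannon-type inequalities.

The cell $(i,j)$ stands for the path through channel $i$ of the first layer and channel $j$ of the second. Let $I_A$ and $J_A$ be the sets of channels that $A$ misses in the two layers. The paths that $A$ misses form the nonempty *rectangle* $R_A=I_A\times J_A$.

### A. The Basic Bounds

**Lemma 1.** *Suppose that $W_A$ determines $U$ and that $(W_A,V)$ determines $M$. Then $H(V\mid U)\ge H(M)$.*

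*Proof.* $H(V\mid U)\ge H(V\mid W_A)\ge H(M\mid W_A)=H(M)$. ∎

Each layer determines $M$. So **the lemma applies whenever $A$ sees $U$, and $V$ contains everything that $A$ misses in one layer.**

For completeness we also prove the cut-set bound. We write $w(B)=\sum_{i\in B}w_i$ and $Z_{<i}=(Z_1,\dots,Z_{i-1})$.

**Theorem 1 (cut-set bound [3]).** *Let $(Z_1,\dots,Z_n)$ be a function of $(M,K)$ that determines $M$. Suppose each $A\in\mathcal A$ sees all $Z_i$ with $i\notin B_A$. Then there are weights $w_i\ge0$, of total at most $1+H(K)/H(M)$, with $w(B_A)\ge1$ for every $A$.*

*Proof.* Put $w_i=H(Z_i\mid Z_{<i})/H(M)$. The chain rule bounds the total. For $B=B_A$, conditioning and Lemma 1 give
$$\sum_{i\in B}H(Z_i\mid Z_{<i})\ge H(Z_B\mid Z_{B^c})\ge H(M).\qquad∎$$

In a *routing* scheme, S places a symbol on each path and R forwards it unchanged. The *routing bound* $\rho$ is given by
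$$1+\rho=\min\Big\{\sum_p w_p:\ w\ge0,\ \ w(R_A)\ge1\text{ for all }A\in\mathcal A\Big\},\tag{1}$$
where $p$ ranges over the cells. This is the program of [1, Alg. 2] after rescaling: a feasible $w$ of total $1+t$, with $t>0$, corresponds to the feasible $x=w/t$ of total $1+1/t$ there.

By Theorem 1, no routing scheme has ratio below $\rho$. The usual polynomial ramp scheme [9] attains $\rho$, as follows. Take a rational optimal $w$ and a positive integer $m$ with all $mw_p$ integral, and put $k=m\rho$. Over a field with at least $m+k$ elements, form a polynomial of degree less than $m+k$. Its $k$ lowest coefficients are the key and the other $m$ are the message. Its values at $m+k$ distinct points determine $(M,K)$, and any $k$ of them are uniform for each fixed $M$. Send $mw_p$ of these values along path $p$, so that each wiretapper sees at most $k$ of them.

Hence, in either class,
$$\sigma\le\tau\le\rho.\tag{2}$$

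## III. On the Suboptimality of Routing

### A. Four Patterns

In the following arrays each letter is a wiretapper, and its cells form its rectangle. Thus a wiretapper sees $X_i$ exactly when its letter is absent from row $i$. It sees $Y_j$ exactly when its letter is absent from column $j$.

$$
P_1=\begin{bmatrix}a&a&b\\ d&o&b\\ d&c&c\end{bmatrix}\quad
P_2=\begin{bmatrix}a&a&b\\ d&\cdot&b\\ d&c&c\end{bmatrix}\quad
P_3=\begin{bmatrix}a&a&b\\ d&d&b\\ d&d&c\end{bmatrix}\quad
P_4=\begin{bmatrix}a&b\\ d&b\\ d&c\end{bmatrix}
$$

The pattern $P_4$ lives on the $(3,2)$ network. We number its columns $1$ and $3$, and regard $Y_2$ as constant. Pattern $P_i$ is Example $i$ of [1], with that paper's channels listed in the order shown in the table.

**Theorem 2 (Cheng and Tan [1]).** *The four patterns have the following values. Each optimum is attained by a linear code over every finite field.*

| Pattern | Rows | Columns | $\sigma_{\rm I}=\tau_{\rm I}$ | $\sigma_{\rm II}=\tau_{\rm II}$ | $\rho$ |
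|---|---|---|---|---|---|
| $P_1$ | $e_1,e_3,e_2$ | $e_4,e_5,e_6$ | 3 | 3 | 4 |
| $P_2$ | $e_1,e_3,e_2$ | $e_6,e_4,e_5$ | 2 | 2 | 3 |
| $P_3$ | $e_1,e_2,e_3$ | $e_5,e_6,e_4$ | 2 | 3 | 3 |
| $P_4$ | $e_2,e_1,e_3$ | $e_4,e_5$ | 2 | 3 | 3 |

*In particular, routing can be suboptimal on the $(3,3)$ network in both classes, and on the $(3,2)$ network in Class I. The two classes can have different optima.*

The Class-I value for $P_1$ and the freedom in the choice of field are small additions to [1]. The proof occupies the rest of this section.

### B. The Routing Bounds

Each pattern consists of $r$ disjoint rectangles, with $r=5$ for $P_1$ and $r=4$ otherwise. The minimum in (1) is therefore $r$, so $\rho=r-1$. Over any finite field, this ratio is attained by routing $r$ additive shares of $M$, one through each rectangle.

### C. One Code

Let $M,K_1,K_2$ be independent uniform elements of a finite field, and send
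$$X=(M+K_1,\ K_2,\ K_1),\qquad Y=(X_1+X_2,\ \ X_1+X_2+X_3,\ \ X_2+X_3).\tag{3}$$
This is the code of [1, Example 3] with the symbol $Y_2$ added. The same three sums also occur within [1, Example 1]. The destination recovers $M=Y_1-Y_3$, then $K_1=Y_2-Y_1$ and $K_2=Y_3-K_1$.

*Pattern $P_2$.* Each wiretapper sees two symbols and their sum:

| Wiretapper | Two symbols | Their sum |
|---|---|---|
| $a$ | $X_3=K_1,\quad X_2=K_2$ | $Y_3$ |
| $b$ | $X_3=K_1,\quad Y_1=M+K_1+K_2$ | $Y_2$ |
| $c$ | $X_1=M+K_1,\quad X_2=K_2$ | $Y_1$ |
| $d$ | $X_1=M+K_1,\quad Y_3=K_1+K_2$ | $Y_2$ |

Each pair is uniform for every fixed $M$. So the code is secure, and $\tau_{\rm II}\le2$.

*Patterns $P_3$ and $P_4$.* Omit $Y_2$. Then no wiretapper sees more than it did in $P_2$, and D still has $M=Y_1-Y_3$. So $\tau_{\rm I}\le2$.

*Pattern $P_1$.* Route a third key symbol $K_3$ along the central path, and send $M-K_3$ by (3). Wiretapper $o$ sees a function of $(M-K_3,K_1,K_2)$, which is independent of $M$. Any other wiretapper sees at most $K_3$ together with symbols that are jointly independent of $(M,K_3)$. So $\tau_{\rm II}\le3$.

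### D. The Matching Lower Bound

Every code, linear or not, satisfies
$$H(M)+H(K)\ \ge\ \underbrace{H(X_3)}_{c}+\underbrace{H(Y_3\mid X_3)}_{b}+\underbrace{H(X_1\mid X_3,Y_3)}_{a}+\underbrace{H(X_2\mid X_1,X_3,Y_3)}_{o}.\tag{4}$$
The wiretapper named under each term sees the conditioning variables. The remaining variable is all that it misses in one layer. By Lemma 1, each of the first three terms is at least $H(M)$ in all four patterns, and so is the fourth in $P_1$.

Thus $\sigma_{\rm I}\ge3$ for $P_1$, and $\sigma_{\rm I}\ge2$ for the others. Since $\sigma_{\rm I}\le\sigma_{\rm II}$ and $\tau_{\rm I}\le\tau_{\rm II}$, only the Class-II values for $P_3$ and $P_4$ remain.

### E. Separating the Two Classes

In Class II, $X$ and $Y$ determine each other. With $U=(Y_1,Y_2)$,
$$
\begin{aligned}
H(M)+H(K)&\ge H(U\mid Y_3)+H(Y_3\mid U)=H(X\mid Y_3)+H(X\mid U)\\
&=\underbrace{H(X_1\mid Y_3)}_{a}+\underbrace{H(X_2,X_3\mid X_1,Y_3)}_{d}+\underbrace{H(X_3\mid U)}_{c}+\underbrace{H(X_1,X_2\mid X_3,U)}_{b}.
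\end{aligned}\tag{5}
$$
In $P_3$ and $P_4$, Lemma 1 applies to all four terms. Hence $\sigma_{\rm II}\ge3=\rho$, and (2) gives equality. This completes the proof of Theorem 2. ∎

## IV. When Routing Suffices

The next result explains why the examples need four wiretappers and three channels in the first layer.

**Theorem 3.** *We have $\sigma=\tau=\rho$ in each of the following cases:*

1. *$|\mathcal A|\le3$, in either class, for all $n_1$ and $n_2$;*
2. *$n_1\le2$, in either class, for all $n_2$;*
3. *$n_2\le2$, in Class II, for all $n_1$.*

*Proof.* By (2), it suffices to derive $H(M,K)\ge(1+\rho)H(M)$ from Shannon-type inequalities.

*Case 1.* If all the rectangles share a cell, then $\rho=0$ and there is nothing to prove. Otherwise let $s$ be the largest number of pairwise disjoint rectangles. Two disjoint rectangles have disjoint row sets or disjoint column sets. We call them *separated* in the corresponding layer.

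- If $s=1$, there are three rectangles, meeting pairwise. Weight $1/2$ on one cell of each pairwise intersection gives $1+\rho\le3/2$. As there is no common cell, some layer has no channel missed by all three wiretappers. Theorem 1 on that layer gives $H(M,K)\ge\frac32H(M)$.
- If $s=2$, two cells suffice to meet all the rectangles, so $1+\rho\le2$. Theorem 1, on a layer that separates a pair, gives $H(M,K)\ge2H(M)$.
- If $s=3$, then $1+\rho=3$. Two of the three pairs, say $(a,b)$ and $(a,c)$, are separated in the same layer. Let $U$ be what $a$ misses there. Let $V$ be what $b$ misses in a layer separating it from $c$. Then $b$ sees $U$ and $c$ sees $(U,V)$, so Lemma 1 gives
$$H(M,K)\ge H(U)+H(V\mid U)+H(M\mid U,V)\ge3H(M).$$

*Case 2.* If $n_1=1$, take $X_2$ to be constant. Linear programming duality for (1) gives weights $\lambda_A\ge0$ of total $1+\rho$ such that the rectangles containing any one cell have total weight at most $1$.

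Let $d_j$ be the total weight of the rectangles containing both $(1,j)$ and $(2,j)$. For each $i$, the rectangles containing $(i,j)$ but not the other cell of column $j$ have total weight at most $1-d_j$. As in Edmonds' greedy algorithm [10], order the columns so that $1\ge d_1\ge\dots\ge d_{n_2}\ge0$.

Lemma 1 and the chain rule give, for each $A$,
$$H(M)\le H(Y_{J_A}\mid X_{I_A^c},Y_{J_A^c})\le\sum_{j\in J_A}H(Y_j\mid X_{I_A^c},Y_{<j}).$$
Multiplying by $\lambda_A$ and summing,
$$(1+\rho)H(M)\le\sum_j\Big(d_jH(Y_j\mid Y_{<j})+(1-d_j)\big[H(Y_j\mid X_1,Y_{<j})+H(Y_j\mid X_2,Y_{<j})\big]\Big).$$
The right side is affine in $d$, and $d$ is a convex combination of the vectors $(1,\dots,1,0,\dots,0)$ with $t$ ones, $0\le t\le n_2$. At such a vector, with $T=(Y_1,\dots,Y_t)$, the right side equals
$$H(T)+H(Y\mid X_1,T)+H(Y\mid X_2,T).$$
Since $Y$ is a function of $X$, this is at most
$$H(T)+H(X_2\mid X_1,T)+H(X_1\mid T)=H(X)\le H(M,K).$$

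*Case 3.* The Class-II constraints are symmetric in $X$ and $Y$, so Case 2 applies with the layers exchanged. ∎

## V. A Hard Example Revisited

Let $P_5$ be $P_2$ together with a fifth wiretapper $f$, whose rectangle is $\{2\}\times\{1,3\}$. This is Example 5 of [1], with rows $e_1,e_3,e_2$ and columns $e_5,e_4,e_6$. A code is *linear* if $M\in\mathbb F_q^m$, $K\in\mathbb F_q^k$, and each channel carries a vector-valued linear function of $(M,K)$.

**Theorem 4.** *Every linear Class-II code for $P_5$ has $k/m\ge5/2$. Equality is attained over every $\mathbb F_q$ with $q\ge5$.*

*Proof.* For attainability, take the five values of the ramp scheme of Section II with $m=2$ and $k=3$. Send one of them by (3), using two fresh key symbols. Route the others along $(1,1)$, $(2,3)$, $(3,3)$ and $(2,1)$. Each of $a,b,c,d$ misses one routed value, and its view of (3) is independent of all five values. Wiretapper $f$ misses two routed values. So each view is a function of three values and independent randomness, and is independent of $M$. The destination recovers everything, and the ratio is $5/2$.

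For the lower bound, regard $X$ and $Y$ as linear maps on $E=\mathbb F_q^{m+k}$. In Class II both are injective. Let $N_A$ be the kernel of $W_A$. Lemma 1 gives $H(M,K\mid W_A)\ge H(M)$, so $\dim N_A\ge m$. Below, $u_A$ denotes an element of $N_A$. Rotating the grid by a half-turn exchanges $a$ with $c$ and $b$ with $d$, and fixes $f$.

The map $X_3$ vanishes on $N_a+N_b$ and is injective on $N_c$. Therefore
$$X_3(u_a+u_b+u_c)=0\quad\Longrightarrow\quad u_c=0.\tag{6}$$
Also $N_a\cap N_b=0$, because $Y$ vanishes there. Hence the sum $N_a+N_b+N_c$ is direct.

Put $L=N_a+N_c$. Then $\dim L\ge2m$ and $N_b\cap L=0$. By symmetry, $N_d\cap L=0$. Moreover $N_f\cap L=0$, since $X_2$ vanishes on $L$ and is injective on $N_f$. So the images of $N_b$, $N_d$ and $N_f$ in $E/L$ each have dimension at least $m$.

We claim that the three images have zero common intersection. Let $v\in N_f$ lie in both $N_b+L$ and $N_d+L$. Since $X_3(v)=0$, (6) gives $v=u_a+u_b$. Now $Y_2(v)=0$, $Y_1(u_b)=0$, $Y_2(u_b)=0$ and $Y_3(u_a)=0$. It follows that
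$$Y(u_a)=(Y_1(v),0,0).$$
By symmetry, some $u_c\in N_c$ has $Y(u_c)=(0,0,Y_3(v))$. Since $Y$ is injective, $v=u_a+u_c\in L$, which proves the claim.

The codimensions of the three images therefore sum to at least $\dim(E/L)$. Thus
$$3m\le2\dim(E/L)\le2(k-m),$$
that is, $k/m\ge5/2$. ∎

**Remark.** Cheng and Tan computed $\sigma_{\rm II}=7/3$ for $P_5$, and conjectured that linear codes always attain the Shannon bound on these networks. Given their computed value, which we have not rederived, Theorem 4 disproves that conjecture.

## VI. Conclusion

The four solved examples of [1] follow from counting disjoint rectangles, the code (3), and the inequalities (4) and (5). The same picture shows that any gain over routing requires at least four wiretap sets and three channels in the first layer. We do not know whether a nonlinear Class-II code for $P_5$ can have a ratio below $5/2$.
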